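\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
{\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\B{\mathbb{B}}
\def\Var{\mathbb{V}\mathrm{ar}}
\def\Dh{\mathcal{D}_h}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\step}[1]{\par\medskip\textit{\underline{#1}}.}

\title[Optimal total variation rate for Hadwiger's functional]{The optimal total variation rate for Hadwiger's functional under a diameter constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

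\begin{abstract}
Given a convex body $K\subset\R^d$, draw $X_K$ with density proportional to $e^{-\pi\dist^2(x,K)}$, and let $F_K$ be the standardised version of $\dist^2(X_K,K)$. Garino and Nourdin showed that the total variation distance from $F_K$ to the standard Gaussian law is $O(d^{\alpha-1/2})$ when $\diam(K)=O(d^\alpha)$, $\alpha\geq0$. We prove that the supremum of this distance over all bodies of diameter at most $D$ is, up to absolute constants,
$$\min\big\{1,\ d^{-1/2}+(D/\sqrt d)^{5/2}\big\}.$$
The rate $d^{-1/2}$ therefore persists up to diameters of order $d^{3/10}$, and the worst-case error vanishes exactly when $D=o(\sqrt d)$. The upper bound combines Stein's method with a convexity property of the Wills functional. The lower bound is attained by Gaussian images of truncated products of simplices.

\medskip
\noindent{\bf Keywords:} intrinsic volumes, Wills functional, Stein's method, size bias, random projection, optimal rate of convergence.
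\end{abstract}

\maketitle

\section{Introduction}

We study how fast the information content of the Hadwiger--Wills density of a convex body becomes Gaussian as the dimension grows. We first recall the geometric quantities involved and their probabilistic meaning.

\subsection{Intrinsic volumes and the Wills functional}
By a convex body we mean a nonempty compact convex set $K\subset\R^d$. Our theorems remain true if a nonempty interior is required. Write $\B^d$ for the Euclidean unit ball, $\kappa_d$ for its volume, and $\Pi_K$ for the metric projection onto $K$. The \emph{intrinsic volumes} $v_k(K)$ are defined by the Steiner formula
$$\Vol_d(K+r\B^d)=\sum_{k=0}^d\kappa_{d-k}\,v_k(K)\,r^{d-k},\qquad r>0.$$
The functional $v_k$ is nonnegative, monotone, continuous, invariant under rigid motions, homogeneous of degree $k$, and independent of the ambient dimension; see \cite{Sch}. Moreover $v_0=1$ and, for a standard Gaussian vector $g$ in $\R^d$,
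\begin{equation}\label{width}
v_1(K)=\sqrt{2\pi}\,\E\max_{y\in K}\langle g,y\rangle\leq\sqrt{2\pi d}\,\diam(K).
\end{equation}
Hadwiger \cite{Had} proved that the \emph{Wills functional} $W(K)=\sum_kv_k(K)$ satisfies
\begin{equation}\label{had}
W(K)=\int_{\R^d}e^{-\pi\dist^2(x,K)}dx.
\end{equation}

\subsection{The information content}
Let $V_K$ take the value $k$ with probability $v_k(K)/W(K)$, and let $X_K$ have the \emph{Hadwiger--Wills density} $W(K)^{-1}e^{-\pi\dist^2(x,K)}$. Set
$$H_K=\pi\dist^2(X_K,K),\qquad F_K=\frac{H_K-\E H_K}{\sqrt{\Var(H_K)}}.$$
Up to an additive constant, $H_K$ is the information content of $X_K$. A change of variables in \eqref{had} gives
\begin{equation}\label{laplace}
\E e^{\theta H_K}=\E\big[(1-\theta)^{-(d-V_K)/2}\big],\qquad\theta<1.
\end{equation}
Let $\Gamma_a$ denote a Gamma variable with shape $a$ and scale $1$, with $\Gamma_0=0$. Then \eqref{laplace} says that
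\begin{equation}\label{mixture}
H_K\overset{\rm law}{=}\Gamma_{(d-V_K)/2},
\end{equation}
where the Gamma variables are independent of $V_K$; see \cite{GN,LMNPT}.

Concentration inequalities for $V_K$ were obtained in \cite{LMNPT} and sharpened in \cite{AMM,LT}. The fluctuations of $H_K$ were studied by Garino and Nourdin. Let $N\sim\mathcal N(0,1)$ and $d_{TV}(F,N)=\sup_B|\PP(F\in B)-\PP(N\in B)|$, where $B$ ranges over Borel sets. Their main theorem \cite[Theorem 1.1]{GN} states that, for $\alpha\geq0$,
\begin{equation}\label{old}
\diam(K)=O(d^\alpha)\quad\Longrightarrow\quad d_{TV}(F_K,N)=O(d^{\alpha-\frac12}).
\end{equation}
To our knowledge, this is the best bound available under a diameter constraint, and neither the true rate nor the sharpness of the threshold $\alpha=\frac12$ for the worst case has been settled in the literature.

More is known for convex cones. Goldstein, Nourdin and Peccati \cite{GNP} proved that the conic analogue of $H_K$ is asymptotically Gaussian in total variation whenever its mean diverges. Kabluchko \cite{Kab} recently showed that the conic analogue of $V_K$ is asymptotically Gaussian if and only if its variance diverges.

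\subsection{Main results}
The letters $c,C$ denote positive absolute constants, which may change from line to line.

\begin{theorem}\label{main}
For $d\geq1$ and $D>0$, set
$$\mathcal R(d,D)=\min\Big\{1,\ \frac1{\sqrt d}+\Big(\frac D{\sqrt d}\Big)^{5/2}\Big\}.$$
Then, with the supremum taken over convex bodies $K\subset\R^d$,
$$c\,\mathcal R(d,D)\leq\sup_{K:\,\diam(K)\leq D}d_{TV}(F_K,N)\leq C\,\mathcal R(d,D).$$
In particular, if $D=D_d$, the supremum tends to $0$ as $d\to\infty$ if and only if $D_d=o(\sqrt d)$.
\end{theorem}

For $D$ of order $d^\alpha$, the rate in \eqref{old} is thus replaced by the exact worst-case order
$$
\begin{cases}
d^{-1/2}&\text{if }0\leq\alpha\leq\frac3{10},\\
d^{\frac52(\alpha-\frac12)}&\text{if }\frac3{10}\leq\alpha\leq\frac12,\\
1&\text{if }\alpha\geq\frac12.
\end{cases}
$$
This gains a power of $d$ for every $\alpha\in(0,\frac12)$. We deduce Theorem \ref{main} from a finer statement, which separates the roles of the diameter and of the first intrinsic volume.

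\begin{theorem}\label{fine}
{\rm (i)} Let $K\subset\R^d$ be a convex body and $m=\E V_K$. Then $m\leq v_1(K)$ and
\begin{equation}\label{upper}
d_{TV}(F_K,N)\leq C\Big(\frac1{\sqrt d}+\frac{\min\{\diam(K)^2,m\}\sqrt m}{d^{3/2}}\Big).
\end{equation}

{\rm (ii)} Let $d\geq1$, $D>0$ and $0<w\leq\min\{D\sqrt d,d\}$. There is a convex body $K\subset\R^d$ with nonempty interior such that $\diam(K)\leq D$, $v_1(K)\leq w$ and
\begin{equation}\label{lower}
d_{TV}(F_K,N)\geq c\Big(\frac1{\sqrt d}+\frac{\min\{D^2,w\}\sqrt w}{d^{3/2}}\Big).
\end{equation}
\end{theorem}

\subsection{Sketch of the proof of \eqref{upper}}
Both bounds rest on the function
$$\ell_K(\lambda)=\log W(\lambda K),\qquad\lambda\geq0,$$
which would be linear if $V_K$ were a Poisson variable. We show that its second derivative lies between $-2\pi\diam(K)^2$ and $0$. On the other hand, ultra log-concavity implies that $V_K$ satisfies the Stein identity of the Poisson law up to a remainder given by a \emph{positive} measure. The bound on $\ell_K''$ controls the Laplace transform of that measure, hence both its mass and its location.

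As in \cite{GN}, we then use Stein's method. However, we integrate by parts in the one-dimensional mixture \eqref{mixture}, whereas \cite{GN} works in $\R^d$ with the Brascamp--Lieb inequality.

\subsection{Sketch of the proof of \eqref{lower}}
The third cumulant of $H_K$ equals $-\frac18\ell_K'''(1)+O(d)$. So we look for a body for which $\ell_K''$ changes by an amount of order $D^2$ on an interval of length of order $w^{-1/2}$.

We start from a product $P$ of small regular simplices and intersect it with the ball whose radius is the typical norm of $\Pi_P(X_P)$. After a dilation by $\lambda$, the truncation has little effect if $\lambda>1$ and a visible effect if $\lambda<1$. The transition has the required size and width, but the resulting body lives in a space of much too high dimension. A Gaussian matrix maps it into $\R^d$ and preserves the transition, because $\log W$ is a Lipschitz function of the matrix.

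\subsection{Organisation of the paper}
Section \ref{prelim} establishes the properties of $\ell_K$ and $V_K$ that we need. Section \ref{comments} comments on the results and records a consequence for $V_K$. Stein's method is carried out in Section \ref{stein}. Section \ref{proofs} constructs the extremal bodies and completes the proofs.

\section{Preliminaries}\label{prelim}
When the body $K\subset\R^d$ is clear from the context, we drop the index $K$ and write
$$m=\E V,\quad\tau^2=\Var(V),\quad b=\min\{\diam(K)^2,m\},\quad s=\sqrt{1+m}.$$
By \eqref{mixture},
\begin{equation}\label{moments}
\mu:=\E H=\frac{d-m}2,\qquad\sigma^2:=\Var(H)=\mu+\frac{\tau^2}4.
\end{equation}

\subsection{The Wills functional of dilates}
Since $W(\lambda K)=\sum_k\lambda^kv_k(K)$, we have $\ell(0)=0$, $\ell'(0)=v_1(K)$ and, for $\lambda>0$ and any function $f$,
\begin{gather}
\lambda\ell'(\lambda)=\E V_{\lambda K},\qquad\lambda^2\ell''(\lambda)=\Var(V_{\lambda K})-\E V_{\lambda K},\label{deriv}\\
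\lambda\frac{d}{d\lambda}\E f(V_{\lambda K})=\Cov\big(V_{\lambda K},f(V_{\lambda K})\big).\label{tilt}
\end{gather}

\begin{lemma}\label{convex}
If $K$ is contained in a ball of radius $R$, then
$$-2\pi R^2\leq\ell''(\lambda)\leq0\qquad\text{for all }\lambda\geq0.$$
Consequently $\tau^2\leq m\leq v_1(K)$, $W(K)\leq e^{v_1(K)}$, and $\E\lambda^V\leq e^{m(\lambda-1)}$ for $\lambda>0$.
\end{lemma}

The concavity of $\ell$ and the listed consequences are known \cite{AHY,AMM,McM,Mou}. The lower bound is a differential form of the inequality $W(K)\geq e^{v_1(K)-\pi R^2}$ of \cite{AHY}. Its proof uses Vitale's rewriting \cite{Vit} of \eqref{had}.

\begin{proof}
The map $(x,\lambda)\mapsto\dist^2(x,\lambda K)$ is convex on $\R^d\times[0,\infty)$, so $\ell$ is concave by Pr\'ekopa's theorem. The consequences follow from concavity and \eqref{deriv}. Now translate $K$ into $R\B^d$. Then
$$e^{\pi R^2\lambda^2}W(\lambda K)=\int_{\R^d}\exp\Big(\pi\max_{y\in K}\big\{2\lambda\langle x,y\rangle+\lambda^2(R^2-\|y\|^2)\big\}\Big)e^{-\pi\|x\|^2}dx.$$
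The maximum is a convex function of $\lambda$. By H\"older's inequality the integral is log-convex in $\lambda$, that is, $\ell''+2\pi R^2\geq0$.
\end{proof}

\subsection{Ultra log-concavity and size bias}
Chevet \cite{Che} and McMullen \cite{McM} proved that intrinsic volumes are ultra log-concave. This means that the ratios
$$r_k=\frac{(k+1)v_{k+1}(K)}{v_k(K)},\qquad0\leq k\leq\dim K,$$
are nonincreasing, where $v_{d+1}(K)=0$. Identity \eqref{bias} below expresses the resulting stochastic ordering between $V+1$ and the size-biased version of $V$. The use of this ordering in Stein's method is classical; see \cite{BHJ,DJ,DLU}. The geometric input is the second estimate in \eqref{expo}.

\begin{proposition}\label{size}
There are $\nu_0,\ldots,\nu_{d-1}\geq0$ such that, for all $f:\mathbb Z\to\mathbb C$,
\begin{equation}\label{bias}
m\,\E f(V)-\E[Vf(V-1)]=\sum_k\nu_k\big(f(k+1)-f(k)\big).
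\end{equation}
Moreover $\sum_k\nu_k=m-\tau^2$ and
\begin{equation}\label{expo}
\E e^{|V-m|/s}\leq2e,\qquad\sum_k\nu_ke^{|k-m|/s}\leq Cb.
\end{equation}
\end{proposition}

\begin{proof}
We have $\E[Vf(V-1)]=\E[r_Vf(V)]$, and in particular $\E r_V=m$. Set
$$\nu_k=\E[(m-r_V)\mathbf1_{\{V>k\}}].$$
This is the covariance of two nondecreasing functions of $V$, so it is nonnegative. Writing $f(V)=f(0)+\sum_k\mathbf1_{\{V>k\}}(f(k+1)-f(k))$ gives \eqref{bias}. The choice $f(k)=k$ gives the total mass.

Let $G(z)=\E z^V$. The choice $f(k)=z^k$, $z\neq0$, gives
\begin{equation}\label{gen}
mG(z)-G'(z)=(z-1)\sum_k\nu_kz^k.
\end{equation}
For $\lambda>0$, $\lambda\neq1$, we deduce that
$$\sum_k\nu_k\lambda^k=G(\lambda)\,\frac{\ell'(1)-\ell'(\lambda)}{\lambda-1}\leq G(\lambda)\min\Big\{2\pi\diam(K)^2,\frac m\lambda\Big\}.$$
The first bound in the minimum comes from Lemma \ref{convex}. The second holds because $\lambda\ell'(\lambda)$ is nondecreasing, by \eqref{deriv} and \eqref{tilt}. Finally take $\lambda=e^t$ with $t=\pm1/s$. Lemma \ref{convex} gives
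$$\lambda^{-m}G(\lambda)\leq e^{m(e^t-1-t)}\leq e^{mt^2}\leq e.$$
Adding the contributions of the two signs proves \eqref{expo}.
\end{proof}

\begin{corollary}\label{analytic}
The function $\ell$ extends holomorphically to a neighbourhood of the disc $|z-1|\leq1/(40s)$. On this disc,
$$|\ell'(z)|\leq Cm,\qquad|\ell^{(j)}(z)|\leq Cb\,s^{j-2}\quad(j=2,3,4).$$
\end{corollary}

\begin{proof}
If $|z-1|\leq1/(20s)$, then $|\log z|\leq1/(10s)$. By convexity and \eqref{expo},
$$|z^{-m}G(z)-1|\leq\E e^{|V-m|/(10s)}-1\leq\frac{2e-1}{10}<\frac12.$$
So $G$ has no zero in this larger disc, and $\ell$ extends to it with $\ell'=G'/G$. By \eqref{gen} and \eqref{expo},
$$|\ell'(z)-m|\leq2|z-1|\sum_k\nu_k|z^{k-m}|\leq Cb/s.$$
Since $b\leq m$, the claims follow from Cauchy's estimates.
\end{proof}

\subsection{Polytopes and Gaussian images}
The next two facts are standard, and we indicate their proofs. For more on the intrinsic volumes of Gaussian images, see \cite{PPV}.

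\begin{lemma}\label{faces}
Let $P$ be a polytope, let $Y=\Pi_P(X_P)$, and let $\mathcal F$ be the face of $P$ containing $Y$ in its relative interior. Then $\dim\mathcal F$ has the law of $V_P$, the vector $X_P-Y$ is orthogonal to $\mathcal F$, and, given $\mathcal F$, the point $Y$ is uniform on $\mathcal F$.
\end{lemma}

\begin{proof}
The set of points projecting into the relative interior of a face is the orthogonal sum of that relative interior and the normal cone. The integral of $e^{-\pi\|z\|^2}$ over the normal cone is the external angle. It remains to recall that $v_k(P)$ is the sum, over the $k$-faces, of the volume times the external angle \cite[Section 4.2]{Sch}.
\end{proof}

Let $\chi_j$ be the expected norm of a standard Gaussian vector in $\R^j$, with $\chi_j=0$ for $j\leq0$. This sequence is nondecreasing, and $j-1\leq\chi_j^2\leq j$ for $j\geq1$ by the Gaussian Poincar\'e inequality. A \emph{Gaussian matrix} is a matrix with independent $\mathcal N(0,1)$ entries.

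\begin{lemma}\label{image}
If $L\subset\R^n$ is a convex body and $M$ is a $d\times n$ Gaussian matrix, then
$$\E v_k(ML)=\chi_d\chi_{d-1}\cdots\chi_{d-k+1}\,v_k(L),\qquad k\geq1.$$
\end{lemma}

\begin{proof}
Both sides vanish if $k>\min\{d,n\}$. Otherwise we use Tsirelson's formula \cite{Tsi}: for a convex body $K\subset\R^d$ and a $k\times d$ Gaussian matrix $M_1$,
$$v_k(K)=\frac{(2\pi)^{k/2}}{k!\,\kappa_k}\,\E\Vol_k(M_1K).$$
Take $M_1$ independent of $M$. Given $M_1$, the matrix $M_1M$ has the law of $(M_1M_1^T)^{1/2}M_2$, where $M_2$ is an independent $k\times n$ Gaussian matrix. Applying the formula to $ML$ and to $L$, we get
$$\E v_k(ML)=v_k(L)\,\E\big[\det(M_1M_1^T)^{1/2}\big].$$
Gram--Schmidt orthogonalisation of the rows of $M_1$ shows that the last expectation is $\chi_d\cdots\chi_{d-k+1}$.
\end{proof}

\section{Further comments}\label{comments}

\subsection{Bodies of large diameter}
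Ignoring the diameter in \eqref{upper} leaves
$$d_{TV}(F_K,N)\leq C\big(d^{-1/2}+(m/d)^{3/2}\big).$$
Hence $\E V_K=o(d)$ suffices for a central limit theorem in total variation. Combined with \eqref{width}, this estimate would give Theorem \ref{main} only with the exponent $3/2$ in the upper bound. The passage to $5/2$ comes from the lower bound on $\ell''$.

The threshold $\sqrt d$ in Theorem \ref{main} concerns the worst case. Particular bodies of much larger diameter can still satisfy a central limit theorem, as the cubes of \cite[Section 3.2]{GN} do.

\subsection{The intrinsic volume random variable}
The question that motivated \cite{GN} is whether $V_K$ itself is asymptotically Gaussian; see also \cite[Conjecture 2.23]{KMP}. Section \ref{prelim} yields a sufficient condition that does not involve the dimension. For other Poisson approximations of $V_K$, see \cite{JM}.

\begin{corollary}
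If $K$ is not a point, then
$$d_{TV}\big(V_K,\mathrm{Poisson}(m)\big)\leq\frac{2\pi\diam(K)^2}{m}.$$
Consequently, if $v_1(K_n)\to\infty$ and $\diam(K_n)^2=o(v_1(K_n))$, then the standardised version of $V_{K_n}$ converges in law to $\mathcal N(0,1)$.
\end{corollary}

\begin{proof}
For indicator test functions, the solutions of the Stein equation of the Poisson law with mean $m$ have increments bounded by $1/m$ \cite[Lemma 1.1.1]{BHJ}. As in \cite{DLU}, identity \eqref{bias} therefore bounds the distance by $(m-\tau^2)/m$. By Lemma \ref{convex}, both $m-\tau^2=-\ell''(1)$ and $v_1(K)-m=\ell'(0)-\ell'(1)$ lie in $[0,2\pi\diam(K)^2]$. This proves the bound. It also gives $\tau^2\sim m\sim v_1(K_n)$ along the sequence, and we conclude by the central limit theorem for Poisson laws.
\end{proof}

\section{Stein's method for mixtures of Gamma laws}\label{stein}
We use two classical facts. First, for an integrable random variable $F$,
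\begin{equation}\label{steinTV}
d_{TV}(F,N)\leq\sup_g\big|\E[Fg(F)-g'(F)]\big|,
\end{equation}
where $g$ ranges over the $\mathcal C^1$ functions with $\|g\|_\infty\leq\sqrt{\pi/2}$ and $\|g'\|_\infty\leq2$; see \cite[Section 3.3]{NP}. Second, if $a\geq0$ and $f$ is $\mathcal C^1$ with bounded derivative, integration by parts gives
\begin{equation}\label{gammaIPP}
\E[(\Gamma_a-a)f(\Gamma_a)]=\E[\Gamma_af'(\Gamma_a)].
\end{equation}

\begin{lemma}\label{gamma}
For $a\geq2$ and $x\geq0$, both $d_{TV}(\Gamma_a,\Gamma_{a+x})$ and $d_{TV}(\Gamma_a,\Gamma_a+x)$ are at most $x/\sqrt a$.
\end{lemma}

\begin{proof}
Let $p_a$ be the density of $\Gamma_a$. Since $\Var(\log\Gamma_a)=\sum_{j\geq0}(a+j)^{-2}\leq(a-1)^{-1}$, we have
\begin{align*}
\int|\partial_ap_a(y)|\,dy&=\E|\log\Gamma_a-\E\log\Gamma_a|\leq(a-1)^{-1/2},\\
\int|p_a'(y)|\,dy&=\E\Big|1-\frac{\Gamma_{a-1}}{a-1}\Big|\leq(a-1)^{-1/2}.
\end{align*}
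Integrate these bounds in the shape parameter and in the shift, respectively, and use $\frac12(a-1)^{-1/2}\leq a^{-1/2}$.
\end{proof}

\begin{proposition}\label{steinprop}
If $d\geq32$ and $m\leq d/2$, then
$$d_{TV}(F_K,N)\leq C\big(d^{-1/2}+b\sqrt m\,d^{-3/2}\big).$$
\end{proposition}

\begin{proof}
Fix $g$ as in \eqref{steinTV} and put $f(x)=\sigma g((x-\mu)/\sigma)$, so that $\|f'\|_\infty\leq2$. For integers $k\geq0$, set $a_k=(d-k)_+/2$ and
$$\varphi(k)=\E f(\Gamma_{a_k}),\quad q(k)=\E f'(\Gamma_{a_k}),\quad\delta(k)=2\big(\varphi(k)-\varphi(k+1)\big).$$
Let $\bar q=\E q(V)=\E f'(H)$.

\step{Step 1: An exact identity}
By \eqref{mixture} and \eqref{gammaIPP},
$$\E[(H-\mu)f(H)]=\E[Hf'(H)]+\tfrac12\E[(m-V)\varphi(V)].$$
Applying \eqref{bias} to $k\mapsto\varphi(k+1)$ gives
$$2\,\E[(m-V)\varphi(V)]=m\,\E\delta(V)-\sum_k\nu_k\delta(k+1).$$
Since $\sigma^2=\mu+\frac14(m-\sum_k\nu_k)$, we obtain
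\begin{equation}\label{identity}
\begin{split}
\sigma^2\,\E[Fg(F)-g'(F)]={}&\E[(H-\mu)f'(H)]+\frac m4\,\E[\delta(V)-q(V)]\\
&-\frac14\sum_k\nu_k\big(\delta(k+1)-\bar q\big).
\end{split}
\end{equation}

\step{Step 2: Comparing $\delta$ and $q$}
For $k\leq d-1$, write $\Gamma_{a_k}$ as the sum of $\Gamma_{a_{k+1}}$ and an independent copy $\gamma$ of $\Gamma_{1/2}$. Then
$$\delta(k)=\int_0^1\E\big[2\gamma\,f'(\Gamma_{a_{k+1}}+t\gamma)\big]dt,\qquad\E[2\gamma]=1.$$
For $k\geq d$ we have $\delta(k)=0$. Thus $|\delta|\leq2$ and $|q|\leq2$. If $j,k\leq3d/4$, then $a_j$ and $a_{k+1}$ are at least $d/16\geq2$. Conditioning on $\gamma$ and using Lemma \ref{gamma}, we find
\begin{equation}\label{local}
|\delta(k)-q(j)|\leq C\,\frac{1+|k-j|}{\sqrt d},\qquad0\leq j,k\leq\frac{3d}4.
\end{equation}
An index larger than $3d/4$ is at distance at least $d/4$ from $m$. Hence
\begin{equation}\label{global}
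|\delta(k)-q(j)|\leq C\,\frac{1+|k-m|+|j-m|}{\sqrt d}\qquad\text{for all }j,k\geq0.
\end{equation}

\step{Step 3: Conclusion}
The first term on the right of \eqref{identity} is at most $2\sigma$ in absolute value. Chebyshev's inequality gives $\PP(V>3d/4)\leq16\tau^2/d^2\leq8/d$. So the second term is at most $Cm/\sqrt d$ in absolute value, by \eqref{local}. By \eqref{global} and \eqref{expo}, the third is bounded by
$$\frac C{\sqrt d}\sum_k\nu_k\big(2+|k-m|+\tau\big)\leq\frac{Cbs}{\sqrt d}\leq\frac{C(m+b\sqrt m)}{\sqrt d}.$$
Divide by $\sigma^2$, which is at least $d/4$ by \eqref{moments}, and apply \eqref{steinTV}.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{fine}}\label{proofs}
The lower bound requires four lemmas. The first reduces the problem to finding a body with a large value of $\ell'''(1)$.

\begin{lemma}\label{cumulant}
Assume $m\leq d/2$, and let $k_3$ be the third cumulant of $H$. Then
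\begin{equation}\label{k3}
\tfrac58d\leq k_3+\tfrac18\ell'''(1)\leq d.
\end{equation}
Moreover, for an absolute constant $u>0$,
\begin{equation}\label{fourier}
2\,d_{TV}(F,N)\geq\big|\E e^{iuF}-e^{-u^2/2}\big|\geq c\,\frac{|k_3|}{d^{3/2}}-C\,\frac{d+bm}{d^2}.
\end{equation}
\end{lemma}

\begin{proof}
For complex $\theta$ with $|\theta|\leq1/(40s)$, we have $|\sqrt{1-\theta}-1|\leq|\theta|$. By \eqref{laplace} and Corollary \ref{analytic}, $\E e^{\theta H}=e^{\Lambda(\theta)}$ on this disc, where
$$\Lambda(\theta)=-\frac d2\log(1-\theta)+\ell(\sqrt{1-\theta})-\ell(1).$$
The chain rule gives
$$k_3=\Lambda'''(0)=d-\tfrac38m+\tfrac38\ell''(1)-\tfrac18\ell'''(1).$$
Since $-m\leq\ell''(1)\leq0$, this proves \eqref{k3}. Corollary \ref{analytic} also gives $|k_3|\leq d+Cbs\leq Cd^{3/2}$ and, on the disc,
$$|\Lambda^{(4)}(\theta)|\leq C(d+m+bs^2)\leq C(d+bm)\leq Cd^2.$$

We have $d/4\leq\sigma^2\leq d/2$ and $s\leq3\sigma$. For $0<u\leq1/120$, Taylor's formula at $\theta=iu/\sigma$ therefore yields $\E e^{iuF}=e^{-u^2/2+\omega}$ with
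$$\Big|\omega+\frac{iu^3k_3}{6\sigma^3}\Big|\leq Cu^4\,\frac{d+bm}{d^2}.$$
In particular $|\omega|\leq Cu^3$. Fix $u$ so small that $|\omega|\leq\frac12$. Then $|e^\omega-1|\geq|\omega|/2$, and \eqref{fourier} follows.
\end{proof}

We will detect a large third derivative through the third difference
$$\Dh f=f(1+2h)-3f(1+h)+3f(1)-f(1-h),\qquad0<h\leq\tfrac12.$$
It vanishes on constants. If $f$ is $\mathcal C^3$, then $\Dh f=h^3f'''(\lambda)$ for some $\lambda\in[\frac12,2]$.

\begin{definition}
Let $\Delta_n\subset\R^n$ be the convex hull of the standard basis. A number $\rho$ is \emph{admissible} if $\rho=1/v_1(\Delta_n)$ for some $n\geq2$.
\end{definition}

By \eqref{width}, $v_1(\Delta_n)=\sqrt{2\pi}\,\E\max_{i\leq n}g_i$. This sequence equals $\sqrt2$ for $n=2$ and increases to infinity, with increments at most $\sqrt{2\pi}\,\E(g_2-g_1)_+=\sqrt2$. Hence every interval $[t/2,t]$ with $0<t\leq1$ contains an admissible number.

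\begin{lemma}\label{construction}
There are absolute constants $A\geq1$ and $0<\rho_0\leq1/(2A)$ with the following property. Let $\rho\leq\rho_0$ be admissible, let $J\geq\rho^{-2}$ be an integer, and put $h=A/\sqrt J$. Then some Euclidean space contains a convex body $L$ with
$$\max_{y\in L}\|y\|\leq\rho\sqrt J,\qquad v_1(L)\leq J,\qquad\Dh\ell_L\geq2\rho^2.$$
\end{lemma}

\begin{proof}
Note that $h\leq A\rho\leq\frac12$. Choose $n$ such that $S=\rho\Delta_n$ satisfies $v_1(S)=1$. Throughout the proof, $\lambda\in[\frac12,2]$.

\step{Step 1: One simplex}
Let $Y_1=\Pi_{\lambda S}(X_{\lambda S})$, and let $\bar Y_1$ be the barycentre of the face containing $Y_1$ in its relative interior. The vector $\bar Y_1$ is orthogonal to $Y_1-\bar Y_1$, so the variables
$$\xi_1=\frac{\|Y_1\|^2}{\lambda^2\rho^2},\qquad\zeta_1=\frac{\|Y_1-\bar Y_1\|^2}{\lambda^2\rho^2}$$
take values in $[0,1]$. A uniform point of $\Delta_{k+1}$ has mean squared norm $2/(k+2)$, and the barycentre has squared norm $1/(k+1)$. By Lemma \ref{faces},
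$$\bar\xi(\lambda):=\E\xi_1=\E\frac2{V_{\lambda S}+2},\qquad\E\zeta_1=\E\frac{V_{\lambda S}}{(V_{\lambda S}+1)(V_{\lambda S}+2)}.$$
Put $p_k=\PP(V_{\lambda S}=k)$. Since $W(\lambda S)\leq e^\lambda$, we have $p_0\geq e^{-\lambda}\geq e^{-2}$ and $p_1\geq\lambda e^{-\lambda}\geq e^{-2}$. By \eqref{tilt},
$$\lambda\bar\xi'(\lambda)=\sum_{j<k}p_jp_k(k-j)\Big(\frac2{k+2}-\frac2{j+2}\Big)\leq-\frac{p_0p_1}3.$$
With $c_0=e^{-4}/6$, it follows that, whatever the value of $n$,
\begin{equation}\label{one}
\bar\xi'(\lambda)\leq-c_0,\qquad\E\zeta_1\geq p_1/6\geq2c_0.
\end{equation}

\step{Step 2: The truncated product}
In $\R^{nJ}$, set
$$P=S^J,\qquad r=\rho\sqrt{J\bar\xi(1)},\qquad L=P\cap r\B^{nJ}.$$
Since $\frac1n\leq\bar\xi(1)\leq1$, the set $L$ contains the barycentre of $P$, and $r\leq\rho\sqrt J$. Also $v_1(L)\leq v_1(P)=J$. Let $X=X_{\lambda P}$ and
$$Q=\dist^2(X,\lambda L)-\dist^2(X,\lambda P)\geq0.$$
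By \eqref{had},
$$\Psi(\lambda):=\ell_P(\lambda)-\ell_L(\lambda)=-\log\E e^{-\pi Q}\geq0.$$

The $J$ blocks of $X$ are independent copies of $X_{\lambda S}$. They produce independent copies $(Y_j,\bar Y_j,\xi_j,\zeta_j)$ of the variables of Step 1, and $Y=(Y_j)_j$ equals $\Pi_{\lambda P}(X)$. Put $\bar Y=(\bar Y_j)_j$ and
$$T=\sum_{j=1}^J\big(\xi_j-\bar\xi(1)\big),\qquad U=\sum_{j=1}^J\zeta_j.$$
Both sums have variance at most $J$, and
$$\|Y\|^2-\lambda^2r^2=\lambda^2\rho^2T,\qquad\|Y-\bar Y\|^2=\lambda^2\rho^2U.$$
We claim that
\begin{equation}\label{Q}
Q\geq\frac{\lambda^2\rho^2T_+^2}{4J},\qquad\text{and}\qquad Q\leq\frac{\lambda^2\rho^2T_+^2}U\ \text{ if }T\leq U\text{ and }U>0.
\end{equation}
Indeed, every $y\in\lambda P$ satisfies $\|X-y\|^2\geq\|X-Y\|^2+\|Y-y\|^2$. Hence $Q\geq(\|Y\|-\lambda r)_+^2$, and the first bound follows from $\|Y\|+\lambda r\leq2\lambda\rho\sqrt J$.

For the second bound, note that $Q=0$ if $T\leq0$. If $0<T\leq U$, the point $y=Y-\frac TU(Y-\bar Y)$ belongs to the smallest face of $\lambda P$ containing $Y$. Moreover
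$$\|y\|^2=\|\bar Y\|^2+\Big(1-\frac TU\Big)^2\|Y-\bar Y\|^2\leq\|Y\|^2-\lambda^2\rho^2T=\lambda^2r^2,$$
so $y\in\lambda L$. As $X-Y$ is orthogonal to that face, $Q\leq\|Y-y\|^2=\lambda^2\rho^2T^2/U$.

\step{Step 3: The two sides of the transition}
Suppose first that $1\leq\lambda\leq2$. By \eqref{one}, $\E T\leq0$ and $\E U\geq2c_0J$. Thus $\E T_+^2\leq J$, and by Chebyshev's inequality the event $\{T\leq c_0J\leq U\}$ fails with probability at most $2/(c_0^2J)$. From \eqref{Q} and $1/J\leq\rho^2$, we get
$$\E[1-e^{-\pi Q}]\leq C_0\rho^2,\qquad C_0=\frac{4\pi}{c_0}+\frac2{c_0^2}.$$
Provided $C_0\rho_0^2\leq\frac12$, this gives
\begin{equation}\label{right}
\Psi(\lambda)\leq2C_0\rho^2,\qquad1\leq\lambda\leq2.
\end{equation}

Now let $\lambda=1-h$. By \eqref{one}, $\E T\geq c_0A\sqrt J$. If $c_0A\geq4$, Chebyshev's inequality shows that $T\geq\frac12c_0A\sqrt J$ with probability at least $\frac12$. On this event, \eqref{Q} gives $\pi Q\geq c_0^2A^2\rho^2/32$. This lower bound is at most $1$, and $1-e^{-x}\geq x/2$ on $[0,1]$. Therefore
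\begin{equation}\label{left}
\Psi(1-h)\geq\E[1-e^{-\pi Q}]\geq\frac{c_0^2A^2}{128}\,\rho^2.
\end{equation}

\step{Step 4: Conclusion}
Fix $A$ by $c_0^2A^2/128=8C_0+3$, which ensures $c_0A\geq4$. By \eqref{right}, \eqref{left} and $\Psi\geq0$,
$$\Dh\Psi\leq\Psi(1+2h)+3\Psi(1)-\Psi(1-h)\leq-3\rho^2.$$
On the other hand $\ell_P=J\ell_S$. Since $\diam(\lambda S)^2\leq8\rho^2$ and $\E V_{\lambda S}\leq2$, Corollary \ref{analytic} gives $|\ell_S'''(\lambda)|=\lambda^{-3}|\ell_{\lambda S}'''(1)|\leq C\rho^2$. Hence
$$|\Dh\ell_P|\leq CJh^3\rho^2\leq CA^3\rho^3\leq\rho^2$$
if $\rho_0$ is small enough. Thus $\Dh\ell_L=\Dh\ell_P-\Dh\Psi\geq2\rho^2$.
\end{proof}

The next two lemmas bring this example down to dimension $d$. Their constants do not depend on the initial dimension.

\begin{lemma}\label{lipschitz}
Let $L\subset R\B^n$ be a convex body. On the space of $d\times n$ matrices, the function $M\mapsto\log W(ML)$ is $\sqrt{2\pi}R$-Lipschitz for the Hilbert--Schmidt norm.
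\end{lemma}

\begin{proof}
Put $K=ML$, $X=X_K$ and $Z=X-\Pi_K(X)$. For $z\in\R^d$, we have $\dist(X-z,K)\leq\|Z-z\|$. By translation invariance of Lebesgue measure,
$$1=\E e^{\pi\|Z\|^2-\pi\dist^2(X-z,K)}\geq e^{-\pi\|z\|^2}\,\E e^{2\pi\langle Z,z\rangle}.$$
Averaging over $\pm z$ gives $1+2\pi^2\E\langle Z,z\rangle^2\leq e^{\pi\|z\|^2}$. Replacing $z$ by $tz$ and letting $t\to0$, we get $\E\langle Z,z\rangle^2\leq\|z\|^2/(2\pi)$. Hence $\E\|B^TZ\|^2\leq\|B\|_{HS}^2/(2\pi)$ for every $d\times n$ matrix $B$.

Since $\Pi_K(X)=My$ for some $y\in L$,
$$\dist^2(X,(M+B)L)\leq\|Z-By\|^2\leq\|Z\|^2+2R\|B^TZ\|+R^2\|B\|_{HS}^2.$$
By \eqref{had} and Jensen's inequality,
$$\log W((M+B)L)-\log W(ML)\geq-\sqrt{2\pi}R\|B\|_{HS}-\pi R^2\|B\|_{HS}^2.$$
This holds for all $M$ and $B$. Dividing the segment from $M$ to $M+B$ into $k$ equal parts and letting $k\to\infty$ removes the quadratic term. Exchanging the endpoints completes the proof.
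\end{proof}

\begin{lemma}\label{projection}
Let $A,J\geq1$ satisfy $h:=A/\sqrt J\leq\frac12$ and $66A^2J\leq d$. Let $L\subset R\B^n$ be a convex body with $v_1(L)\leq J$ and $R\leq\sqrt d$. Then there is a convex body $K\subset\R^d$ such that
\begin{gather*}
\diam(K)\leq C\Big(R+\frac J{\sqrt d}\Big),\qquad v_1(K)\leq CJ,\\
|\Dh\ell_K-\Dh\ell_L|\leq C\Big(\frac R{\sqrt d}+\frac{A^2J}d\Big).
\end{gather*}
\end{lemma}

\begin{proof}
Let $k_0=\lfloor\E V_L\rfloor$. Then $k_0\leq J\leq d/66$, and so $\chi_{d-k_0}\geq\sqrt d/2$. Let $M$ be a $d\times n$ Gaussian matrix and set
$$K=\chi_{d-k_0}^{-1}\,ML.$$
We prove that the three bounds hold in expectation. By Markov's inequality, they then hold simultaneously with probability at least $\frac14$, once $C$ is multiplied by $4$.

\step{Step 1: Size of $K$}
By Lemma \ref{image},
$$\E v_k(K)=\beta_kv_k(L),\qquad\beta_k=\prod_{j=0}^{k-1}\frac{\chi_{d-j}}{\chi_{d-k_0}}.$$
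In particular $\E v_1(K)\leq2J$. Chevet's inequality \cite[Theorem 8.7.1]{Ver} states that
$$\E\max_{y\in L}\|My\|\leq C\Big(R\sqrt d+\E\max_{y\in L}\langle g,y\rangle\Big),$$
where $g$ is standard Gaussian in $\R^n$. By \eqref{width}, $\E\diam(K)\leq C(R+J/\sqrt d)$.

\step{Step 2: The expected Wills functional}
The ratio $\beta_k/\beta_{k_0}$ is a product of $|k-k_0|$ factors in $[0,1]$, each of which is at least its square. These factors are
$$\frac{\chi_{d-j}}{\chi_{d-k_0}}\geq\frac{d-j-1}{d-k_0}\quad(k_0\leq j<k)\qquad\text{or}\qquad\frac{\chi_{d-k_0}}{\chi_{d-j}}\geq\frac{d-k_0-1}{d-j}\quad(k\leq j<k_0).$$
Each is therefore at least $1-3|k-k_0|/d$. Since $\prod x_i\geq1-\sum(1-x_i)$ for $x_i\in[0,1]$, we obtain
$$1-\frac{3(k-k_0)^2}d\leq\frac{\beta_k}{\beta_{k_0}}\leq1\qquad\text{for all }k\geq0.$$

Let $\lambda\in[1-h,1+2h]$. Lemma \ref{convex} gives $\Var(V_{\lambda L})\leq\lambda J$, so $\lambda\mapsto\E V_{\lambda L}$ is $J$-Lipschitz by \eqref{tilt}. Consequently
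$$\E(V_{\lambda L}-k_0)^2\leq2J+(1+2hJ)^2\leq11A^2J.$$
As $\E W(\lambda K)=W(\lambda L)\,\E\beta_{V_{\lambda L}}$ and $33A^2J/d\leq\frac12$, it follows that
\begin{equation}\label{annealed}
\big|\log\E W(\lambda K)-\ell_L(\lambda)-\log\beta_{k_0}\big|\leq66A^2J/d.
\end{equation}

\step{Step 3: Concentration}
By Lemma \ref{lipschitz}, $\ell_K(\lambda)$ is an $\eta$-Lipschitz function of $M$, with $\eta=4\sqrt{2\pi}R/\sqrt d$. The Gaussian Poincar\'e and concentration inequalities \cite[Theorems 3.20 and 5.5]{BLM} give
$$\E|\ell_K(\lambda)-\E\ell_K(\lambda)|\leq\eta,\qquad0\leq\log\E e^{\ell_K(\lambda)}-\E\ell_K(\lambda)\leq\eta^2/2.$$
Together with \eqref{annealed} and $R\leq\sqrt d$, this yields
$$\E\big|\ell_K(\lambda)-\ell_L(\lambda)-\log\beta_{k_0}\big|\leq C\big(R/\sqrt d+A^2J/d\big).$$
We apply this at the four points defining $\Dh$. The constant $\log\beta_{k_0}$ cancels, and the third bound follows.
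\end{proof}

\begin{proof}[Proof of Theorem \ref{fine}]
We treat the two parts in turn.

\step{Step 1: Proof of (i)}
The inequality $m\leq v_1(K)$ is in Lemma \ref{convex}. If $d\geq32$ and $m\leq d/2$, then \eqref{upper} is Proposition \ref{steinprop}. If $m>d/2$, then \eqref{width} forces $\diam(K)^2\geq d/(8\pi)$, so $b\sqrt m\geq cd^{3/2}$. In this case, and also when $d<32$, the bound follows from $d_{TV}\leq1$.

\step{Step 2: Reductions for (ii)}
Replacing $D$ by $\min\{D,\sqrt w\}$ preserves the hypothesis and the right-hand side of \eqref{lower}. So we may assume that
\begin{equation}\label{range}
D^2\leq w\leq D\sqrt d,\qquad w\leq d.
\end{equation}
Let $\mathcal S$ be the supremum of $d_{TV}(F_K,N)$ over the convex bodies $K\subset\R^d$ with $\diam(K)\leq D$ and $v_1(K)\leq w$.

Requiring a nonempty interior does not change $\mathcal S$. Indeed, if $K$ and a small ball $B$ satisfy the two constraints, then so does $K_t=(1-t)K+tB$. As $t\downarrow0$, the intrinsic volumes converge, so $F_{K_t}\to F_K$ in law by \eqref{mixture}. The claim follows because $d_{TV}$ is lower semicontinuous under convergence in law. It is thus enough to bound $\mathcal S$ from below.

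For $K=\{0\}$, Lemma \ref{cumulant} gives $d_{TV}(F_K,N)\geq cd^{-1/2}-C/d$. This distance is also positive for each $d$, since a Gamma law is not Gaussian. Therefore
\begin{equation}\label{point}
\mathcal S\geq cd^{-1/2}.
\end{equation}
In view of \eqref{point}, it remains to prove that
\begin{equation}\label{goal}
\mathcal S\geq cD^2\sqrt w\,d^{-3/2}-Cd^{-1/2}.
\end{equation}

\step{Step 3: Choice of the body}
Let $A$ and $\rho_0$ be as in Lemma \ref{construction}, and let $\varepsilon\in(0,1)$ be a small absolute constant, to be fixed in Step 4. If $D^2\leq8/(\varepsilon\rho_0^2)$, then $D^2\sqrt w\,d^{-3/2}\leq8/(\varepsilon\rho_0^2d)$, and \eqref{goal} holds trivially for a suitable $C$. So assume that $D^2>8/(\varepsilon\rho_0^2)$. Until $\varepsilon$ is fixed, the constants $c,C$ below do not depend on it.

Set $J=\lfloor\varepsilon w\rfloor$ and choose an admissible $\rho$ with
$$\frac{\rho_0D}{2\sqrt w}\leq\rho\leq\frac{\rho_0D}{\sqrt w}.$$
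By \eqref{range}, we have $\rho\leq\rho_0$ and $\varepsilon w\geq8$. Hence $J\geq\varepsilon w/2$ and $\rho^2J\geq1$. Lemma \ref{construction} provides a body $L$, contained in the centred ball of radius $R=\rho\sqrt J\leq\sqrt\varepsilon D\leq\sqrt d$. Again by \eqref{range},
$$\frac Jd\leq\varepsilon,\qquad\frac Jd\leq\frac{\varepsilon D^2}w\leq C\varepsilon\rho^2,\qquad\frac R{\sqrt d}\leq C\sqrt\varepsilon\,\rho^2,\qquad\frac J{\sqrt d}\leq CR.$$
For $\varepsilon$ small enough, Lemma \ref{projection} therefore applies and gives $K_0\subset\R^d$ with
$$\diam(K_0)\leq CR,\qquad v_1(K_0)\leq CJ,\qquad\Dh\ell_{K_0}\geq\rho^2.$$
Choose $\lambda\in[\frac12,2]$ with $\ell_{K_0}'''(\lambda)\geq\rho^2h^{-3}$, and set $K=\lambda K_0$. Then
\begin{equation}\label{third}
\ell_K'''(1)=\lambda^3\ell_{K_0}'''(\lambda)\geq c\rho^2J^{3/2}.
\end{equation}

\step{Step 4: Conclusion}
For $\varepsilon$ small enough, we have $\diam(K)\leq CR\leq D$ and $m\leq v_1(K)\leq CJ\leq w/2\leq d/2$. Moreover $bm\leq CR^2J=C\rho^2J^2$. By Lemma \ref{cumulant} and \eqref{third},
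$$2\mathcal S\geq\big|\E e^{iuF_K}-e^{-u^2/2}\big|\geq c\rho^2\Big(\frac Jd\Big)^{3/2}-C\rho^2\Big(\frac Jd\Big)^2-\frac C{\sqrt d}.$$
Since $J/d\leq\varepsilon$, we can now fix $\varepsilon$ so that, in addition to the previous requirements, the second term is at most half of the first. Finally, $\rho^2\geq\rho_0^2D^2/(4w)$ and $J\geq\varepsilon w/2$ give $\rho^2J^{3/2}\geq cD^2\sqrt w$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\diam(K)\leq D$, then $m\leq\sqrt{2\pi d}\,D$ by \eqref{width}. The second term in \eqref{upper} is then at most $CD^{5/2}d^{-5/4}$, which gives the upper bound. For $D\leq\sqrt d$, the lower bound is \eqref{lower} with $w=D\sqrt d$. For $D>\sqrt d$, it follows from the case $D=\sqrt d$ by monotonicity.
\end{proof}

\end{document}
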